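# CONDITIONS FOR LIPSCHITZ SELECTION WITHOUT LOSS OF CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using support functions, we prove that a Lipschitz mapping from a subset of a Hilbert space to the nonempty compact convex subsets of the Euclidean plane has a selection with the same Lipschitz constant. More generally, let $X$ and $Y$ be normed spaces with $\dim X\ge 2$ and $\dim Y<+\infty$. Such selections exist for all Lipschitz compact convex-valued mappings from subsets of $X$ into $Y$ if and only if $\dim Y\le 2$ and Kirszbraun's extension theorem holds for the pair $(X,Y)$. An application to inclusion constraints is given.

**2020 Mathematics Subject Classification:** Primary 54C65; Secondary 49J53, 46B20, 52A10.

**Key words and phrases:** Lipschitz selection, support function, Kirszbraun theorem, Clarke subdifferential, inclusion constraint.

## 1. INTRODUCTION

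There are two standard ways to apply the calculus of Lipschitz functions to a mapping $F$ with convex values. Dien [2, 3] and Gadhi [6] work with the support functions $C_F(y^*,\cdot)$, whereas Kaśkosz and Łojasiewicz [9] work with Lipschitz selections of $F$. The first method loses nothing in the constant: $F$ is $\alpha$-Lipschitz exactly when each $C_F(y^*,\cdot)$ is $\alpha\|y^*\|$-Lipschitz. It is natural to ask whether the scalarizations $\langle y^*,f\rangle$ of one selection $f$ can satisfy all these bounds at once.

We therefore study the problem

$$(S):\ \begin{cases}\text{find } f:M\to Y \text{ such that } f(x)\in F(x),\\ \|f(x)-f(x')\|\le\alpha\|x-x'\|\quad\text{for all }x,x'\in M.\end{cases}$$

Here $M$ is a subset of a normed space $X$, $Y$ is a finite-dimensional normed space, and $F:M\rightrightarrows Y$ is $\alpha$-Lipschitz with nonempty compact convex values.

Three solvable cases are classical. If $\dim X=1$, one follows nearest points [7]. If $\dim Y=1$, one takes midpoints. If $Y$ is a plane with the maximum norm, one takes centres of circumscribed rectangles with sides parallel to the axes. In the Euclidean plane the Steiner point gives the constant $4\alpha/\pi$, and no rule depending on the set $F(x)$ alone does better; see [13]. The finiteness principles of Shvartsman [16] and of Fefferman and Shvartsman [5] treat much more general mappings, but determine the best constant only up to a factor. We know of no earlier improvement of the factor $4/\pi$ for Hilbert domains.

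We show that, for Hilbert domains and the Euclidean plane, the factor is $1$. We also characterize the pairs $(X,Y)$ for which $(S)$ is solvable for every $M$ and $F$. When $\dim X\ge2$, they are the pairs for which $\dim Y\le2$ and single-valued nonexpansive mappings from subsets of $X$ into $Y$ have nonexpansive extensions to $X$. For Euclidean $Y$ of dimension at least three, $(S)$ can be unsolvable even when $M=X=\mathbb R^2$.

Our proof is by separation. An obstruction to $(S)$ is a finite network whose edges carry linear functionals. The extension property allows us to rearrange the network until the functionals at each node lie in a half-plane, and a property of planar convex sets then removes the obstruction. The rearrangement imitates the star–triangle transformation of electrical networks. The half-plane condition is suggested by the pointed frameworks of Rote, Santos and Streinu [14].

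Section 2 contains definitions and auxiliary facts. The selection theorems are proved in Section 3. In Section 4 they are applied to a program with an inclusion constraint.

## 2. PRELIMINARIES

All spaces are real, $Y$ is a finite-dimensional normed space with closed unit ball $\mathbb B_Y$, and $\mathbb R^m$ carries the Euclidean norm. **All set-valued mappings have nonempty compact convex values.**

Let $(M,d)$ be a metric space. A mapping $F:M\rightrightarrows Y$ is $\alpha$-Lipschitz if

$$F(x)\subset F(x')+\alpha\, d(x,x')\,\mathbb B_Y\quad\text{for all }x,x'\in M.$$

For $y^*\in Y^*$ put

$$C_F(y^*,x):=\max_{y\in F(x)}\langle y^*,y\rangle,\qquad D_F(y^*,x):=\tfrac12\big(C_F(y^*,x)-C_F(-y^*,x)\big).$$

Thus $D_F(y^*,x)$ is the midpoint of the interval $y^*(F(x))$, and it is odd in $y^*$. By separation, $F$ is $\alpha$-Lipschitz if and only if every $C_F(y^*,\cdot)$ is $\alpha\|y^*\|$-Lipschitz. In that case every $D_F(y^*,\cdot)$ is $\alpha\|y^*\|$-Lipschitz too.

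We write $\partial$ for the Clarke subdifferential [1]. Following [2, 3, 6], a locally Lipschitz $F:\mathbb R^n\rightrightarrows Y$ has the *Cl-property* if $(y^*,x)\mapsto\partial C_F(y^*,\cdot)(x)$ has closed graph. The next example explains why we ask a selection to inherit bounds on these subdifferentials, and not the subdifferentials themselves.

**Example 2.1.** Let $K=(2,0)+\mathbb B_{\mathbb R^2}$ and $F(t)=\max(t,0)K$ for $t\in\mathbb R$. This mapping has the Cl-property. There are two linearly independent $y^*$ with $\max_K y^*=0$, and for both of them $\partial C_F(y^*,\cdot)(0)=\{0\}$. A Lipschitz selection with $\partial\langle y^*,f\rangle(0)\subset\partial C_F(y^*,\cdot)(0)$ for all $y^*$ would satisfy $f(t)=o(t)$. This is impossible, because $\|f(t)\|\ge t$ for $t>0$.

A pair of normed spaces $(X,Y)$ has the *selection property* if, for every $M\subset X$ and $\alpha\ge0$, each $\alpha$-Lipschitz $F:M\rightrightarrows Y$ has an $\alpha$-Lipschitz selection. For a metric space $M$, the pair $(M,Y)$ has the *extension property* if every $1$-Lipschitz mapping from a subset of $M$ into $Y$ has a $1$-Lipschitz extension to $M$. The latter property passes to subsets of $M$.

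**Proposition 2.1.** *Let $\dim Y\le2$. Then $(M,Y)$ has the extension property if and only if, for all $x_0,\dots,x_3\in M$ and $y_1,y_2,y_3\in Y$ with $\|y_a-y_b\|\le d(x_a,x_b)$ for $a,b=1,2,3$, there is $y_0\in Y$ such that*

$$\|y_0-y_a\|\le d(x_0,x_a),\qquad a=1,2,3.\tag{1}$$

*Proof.* Necessity is clear. Conversely, let $f$ be $1$-Lipschitz on a subset of $M$ and let $x_0\in M$. Any three of the balls $f(x)+d(x,x_0)\mathbb B_Y$ meet. By Helly's theorem they all meet, so $f$ extends to $x_0$. Zorn's lemma completes the proof. □

**Proposition 2.2** ([10, 15]). *For a normed space $X$, the pair $(X,\mathbb R^2)$ has the extension property if and only if $X$ is an inner product space.*

*Proof.* Sufficiency is Kirszbraun's theorem. If the parallelogram law fails, there are $u,v$ with $\|u+v\|^2+\|u-v\|^2>2\|u\|^2+2\|v\|^2$; a pair satisfying the opposite strict inequality can be replaced by its sum and difference. Embed $\{u,-u,v\}$ isometrically in $\mathbb R^2$. A $1$-Lipschitz extension must send $0$ to the midpoint of the images of $\pm u$. The squared distance from that midpoint to the image of $v$ is $\frac12(\|u+v\|^2+\|u-v\|^2)-\|u\|^2>\|v\|^2$, a contradiction. □

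The following observation is special to the plane.

**Proposition 2.3.** *Let $\dim Y=2$, $F:M\rightrightarrows Y$, $x\in M$ and $\nu\in Y\setminus\{0\}$. There is $z\in F(x)$ such that*

$$\langle y^*,z\rangle\ge D_F(y^*,x)\quad\text{whenever }\langle y^*,\nu\rangle\ge0 .$$

*Proof.* Choose coordinates in which $\nu=(0,1)$. The assertion is invariant under translation, so we may assume that the first coordinate ranges over $[-r,r]$ on $F(x)$. Let $z$ be the highest point of $F(x)$ on the second axis.

Suppose that $\langle y^*,\nu\rangle\ge0$, and let $w=(w_1,w_2)$ maximize $y^*$ on $F(x)$. By symmetry assume $w_1\ge0$, and take $w'\in F(x)$ with first coordinate $-r$. Since $w_1\le r$, the point $z'=(1-\theta)w+\theta w'$ lies on the second axis for some $\theta\in[0,\frac12]$. As $\langle y^*,w\rangle\ge\langle y^*,w'\rangle$, we get

$$\langle y^*,z\rangle\ge\langle y^*,z'\rangle\ge\tfrac12\langle y^*,w+w'\rangle\ge D_F(y^*,x).\qquad\square$$

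Finally, call $y\in Y\setminus\{0\}$ *smooth* if the norm is differentiable at $y$, and denote the derivative by $N(y)$. It is the only element of $\mathbb B_{Y^*}$ that takes the value $\|y\|$ at $y$. Almost every point is smooth, and nonzero multiples of smooth points are smooth. The subdifferential of the norm is upper semicontinuous; in particular, $N$ is continuous on the set of smooth points.

## 3. SELECTION THEOREMS

For the positive result, only the midpoint functions need to be Lipschitz.

**Theorem 1.** *Let $M$ be a metric space, let $\dim Y\le2$, and suppose that $(M,Y)$ has the extension property. Let $F:M\rightrightarrows Y$ be such that $D_F(y^*,\cdot)$ is $\alpha\|y^*\|$-Lipschitz for every $y^*\in Y^*$. Then $F$ has an $\alpha$-Lipschitz selection. In particular, this holds if $F$ is $\alpha$-Lipschitz.*

*Proof.* If $\dim Y\le1$, take the midpoint of $F(x)$. Let $\dim Y=2$. Since $\prod_{x\in M}F(x)$ is compact, it suffices to treat a finite set $M=\{x_0,\dots,x_l\}$. Put $d_{ij}=d(x_i,x_j)$.

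A *flow* is a family $w=(w_{ij})$ in $Y^*$ with $w_{ji}=-w_{ij}$. Its loads, cost and size are

$$p_i(w)=\sum_jw_{ij},\qquad c(w)=\sum_{i<j}d_{ij}\|w_{ij}\|,\qquad s(w)=\sum_{i<j}\|w_{ij}\|.$$

Suppose that there is no $\alpha$-Lipschitz selection. Then the compact convex sets

$$\{(y_i-y_j)_{i<j}:\ y_i\in F(x_i)\}\quad\text{and}\quad\prod_{i<j}\alpha d_{ij}\mathbb B_Y$$

are disjoint. Strict separation gives a flow with

$$\sum_iC_F(p_i(w),x_i)+\alpha\,c(w)<0.\tag{2}$$

The flows with the same loads and no greater cost form a compact set, and all of them satisfy (2). Let $w$ be one of least size among them. We claim that

$$0\notin\operatorname{co}\{w_{ji}:\ 0\le j\le l,\ w_{ji}\ne0\}\quad\text{for every }i.\tag{3}$$

Suppose that (3) fails. By Carathéodory's theorem, after renumbering, there are $k\in\{2,3\}$ and $t_1,\dots,t_k\in\,]0,1]$ such that the functionals $q_a=t_aw_{a0}$ are nonzero and have sum zero. It is enough to find a flow $w'$ on $\{x_1,\dots,x_k\}$ with

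$$p_a(w')=q_a,\qquad c(w')\le\sum_ad_{0a}\|q_a\|,\qquad s(w')<\sum_a\|q_a\|.\tag{4}$$

Indeed, multiply $w_{a0}$ and $w_{0a}$ by $1-t_a$ for $a=1,\dots,k$, and add $w'$. The loads do not change, the cost does not increase and the size decreases, contrary to the choice of $w$.

- If $k=2$, take $w'_{12}=q_1$. Then (4) follows from $d_{12}\le d_{01}+d_{02}$.

- If $k=3$, write $q_1=z_2-z_3$, $q_2=z_3-z_1$, $q_3=z_1-z_2$ with $z_a\in Y^*$. For every $z\in Y^*$ the flow
$$w'_{23}=z-z_1,\qquad w'_{31}=z-z_2,\qquad w'_{12}=z-z_3$$
has loads $q_a$. Choose $z$ to minimize its cost
$$d_{23}\|z-z_1\|+d_{31}\|z-z_2\|+d_{12}\|z-z_3\|.$$

We verify (4) in the second case. As in [17], $z$ may be taken in $\Delta=\operatorname{co}\{z_1,z_2,z_3\}$. To see this, consider the three closed balls with centres $z_a$ and radii $\|z-z_a\|$. They share the point $z$, and any two of them meet on a side of $\Delta$. By Helly's theorem they have a common point in $\Delta$, which is again a minimizer.

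The convex function $\sum_a\|\cdot-z_a\|$ attains its maximum over $\Delta$ at some $z_b$, where it equals the sum of two of the numbers $\|q_a\|$. This gives the last inequality in (4).

By minimality of $z$, there are $u_1,u_2,u_3\in Y$ with sum zero which are subgradients at $z$ of the three terms of the cost. Write $u_1=y_2-y_3$, $u_2=y_3-y_1$, $u_3=y_1-y_2$. Then

$$\|y_a-y_b\|\le d_{ab},\qquad\langle w'_{ab},y_a-y_b\rangle=d_{ab}\|w'_{ab}\|.$$

Take $y_0$ as in (1). Since $\sum_aq_a=0$,

$$c(w')=\sum_a\langle q_a,y_a\rangle=\sum_a\langle q_a,y_a-y_0\rangle\le\sum_ad_{0a}\|q_a\|.$$

This proves (4), and hence (3).

By (3), for each $i$ there is $\nu_i\ne0$ with $\langle w_{ij},\nu_i\rangle\ge0$ for all $j$. Evaluating $p_i(w)$ at the point given by Proposition 2.3, we get $C_F(p_i(w),x_i)\ge\sum_jD_F(w_{ij},x_i)$. We sum over $i$ and use the oddness of $D_F$:

$$\sum_iC_F(p_i(w),x_i)\ge\sum_{i<j}\big(D_F(w_{ij},x_i)-D_F(w_{ij},x_j)\big)\ge-\alpha\,c(w).$$

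This contradicts (2). □

To obtain a converse, we first linearize the selection property. Let $M\subset X$ be finite and let $u:M\to Y$ be $1$-Lipschitz. Call an ordered pair $(x,x')$ of distinct points *tight* if $\|u(x')-u(x)\|=\|x'-x\|$.

**Proposition 3.1.** *Suppose that $(X,Y)$ has the selection property, and let $M$ and $u$ be as above. Let $K:M\rightrightarrows Y$. Assume that, for every tight pair, $u(x')-u(x)$ is smooth and the functional $n_{xx'}=N(u(x')-u(x))$ satisfies*

$$C_K(n_{xx'},x')\le C_K(n_{xx'},x).\tag{5}$$

*Then $K$ has a selection $\kappa$ such that $\langle n_{xx'},\kappa(x')-\kappa(x)\rangle\le0$ for every tight pair.*

*Proof.* Put $F_\varepsilon=u+\varepsilon K$ for $\varepsilon>0$. For $x\ne x'$ consider

$$\max_{y^*\in\mathbb B_{Y^*}}\Big[\langle y^*,u(x')-u(x)\rangle+\varepsilon\big(C_K(y^*,x')-C_K(y^*,x)\big)\Big].$$

If the pair is not tight, this is less than $\|x'-x\|$ for small $\varepsilon$. If it is tight, the maximizers tend to $n_{xx'}$ as $\varepsilon\to0$, so by (5) the maximum is at most $\|x'-x\|+o(\varepsilon)$. Hence $F_\varepsilon$ is $(1+o(\varepsilon))$-Lipschitz.

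Let $u+\varepsilon\kappa_\varepsilon$ be a selection with that constant. For a tight pair,

$$\|x'-x\|+\varepsilon\langle n_{xx'},\kappa_\varepsilon(x')-\kappa_\varepsilon(x)\rangle\le(1+o(\varepsilon))\|x'-x\|.$$

Any cluster point $\kappa$ of $\kappa_\varepsilon$ as $\varepsilon\to0$ has the required property. □

**Proposition 3.2.** *Let $\dim X\ge2$. Suppose that there are $\xi_1,\xi_2,\xi_3\in X$ and smooth points $e_1,e_2,e_3\in Y$ with*

$$\|e_a\|=\|\xi_a\|,\qquad\|e_a-e_b\|<\|\xi_a-\xi_b\|\quad(a\ne b),\tag{6}$$

*and that the functionals $n_a=N(e_a)$ satisfy one of the following conditions:*

**i.** *they are linearly independent;*

**ii.** *$\dim Y=2$ and $0\in\operatorname{Int}\operatorname{co}\{n_1,n_2,n_3\}$.*

*Then $(X,Y)$ does not have the selection property.*

*Proof.* We construct a ten-point set $M$ and mappings $u$, $K$ that satisfy the hypotheses of Proposition 3.1 on $M$, $u$, $K$, but not its conclusion.

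In case i put $\beta_a=1$. In case ii choose $\beta_a>0$ with $\sum_a\beta_an_a=0$. In both cases the range of $y\mapsto(\beta_a\langle n_a,y\rangle)_{a=1}^3$ contains $(2,-1,-1)$, $(-1,2,-1)$ and $(-1,-1,2)$. Choose a preimage of each, let $K(0)$ be their convex hull, and put $u(0)=0$. Then

$$\beta_an_a(K(0))=[-1,2],\qquad\sum_a\beta_a\langle n_a,y\rangle=0\quad\text{for }y\in K(0).\tag{7}$$

We next attach a cluster of three points to each $\xi_a$. Fix $a$ and omit it from the notation.

*The mapping $u$.* Choose a smooth unit vector $\eta$ with $|\langle n,\eta\rangle|<\frac14$. Then $N(\eta)\ne\pm n$, so there is $\tau\in Y$ with $\beta\langle n,\tau\rangle=\frac32$ and $\langle N(\eta),\tau\rangle=1$.

For a given $\rho>0$ and almost every $\eta_1$, both $\eta_1$ and $\eta_2=\eta_1+\rho e/\|e\|$ are smooth. Take $\rho$ small and $\eta_1$ close to $\eta$, and then divide $\eta_1,\eta_2,\rho$ by $\|\eta_1\|$. We obtain $\|\eta_1\|=1$, $0<\rho<\frac12$ and, for $k=1,2$,

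$$\langle n,\eta_k\rangle<\tfrac12,\qquad N(\eta_k)\ne\pm n,\qquad\langle N(\eta_k),\tau\rangle>0.$$

Put $h_1=\xi/\|\xi\|$. The sphere in $X$ of radius $\rho$ about $h_1$ is connected, and the norm takes the values $1\pm\rho$ on it. It therefore contains a point $h_2$ with $\|h_2\|=\|\eta_2\|$. For small $\delta>0$ define

$$u(\xi)=e,\qquad u(\xi+\delta h_k)=e+\delta\eta_k\quad(k=1,2).$$

The pair $(0,\xi)$ and all pairs within the cluster are tight. The corresponding functionals are $\pm n$ and $\pm N(\eta_k)$. For small $\delta$ there are, up to order, no other tight pairs in $M$. For points of different clusters this follows from (6), and for the remaining pairs it follows from

$$\|e+\delta\eta_k\|<\|e\|+\tfrac12\delta<\|\xi\|+(1-\rho)\delta\le\|\xi+\delta h_k\|.$$

The same estimates show that $u$ is $1$-Lipschitz.

*The mapping $K$.* Since $N(\eta_k)$ and $n$ are linearly independent, there are $\tau_1,\tau_2\in Y$ with

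$$\langle N(\eta_k),\tau_k\rangle=\langle N(\eta_k),\tau\rangle,\qquad\langle n,\tau_1\rangle=1,\qquad\langle n,\tau_2\rangle=-1.$$

Put

$$K(\xi)=\tfrac13\tau+[-1,1]\tau,\qquad K(\xi+\delta h_k)=\tfrac13\tau+[-1,1]\tau_k.$$

For every tight pair, $n_{xx'}$ maps $K(x)$ and $K(x')$ onto the same interval. Thus (5) holds.

*The contradiction.* Suppose that $\kappa$ is as in Proposition 3.1. Write $\kappa(\xi)=\frac13\tau+s\tau$ and $\kappa(\xi+\delta h_k)=\frac13\tau+s_k\tau_k$. The three pairs within the cluster give

$$s_1\le s,\qquad s_2\le s,\qquad s_1+s_2\ge0.$$

Hence $s\ge0$, and the pair $(0,\xi)$ gives $\beta\langle n,\kappa(0)\rangle\ge\frac12+\frac32s\ge\frac12$. This holds for $a=1,2,3$, which contradicts (7). □

**Theorem 2.** *Let $X$ and $Y$ be normed spaces with $\dim X\ge2$ and $\dim Y<+\infty$. Then $(X,Y)$ has the selection property if and only if $\dim Y\le2$ and $(X,Y)$ has the extension property.*

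*Proof.* Sufficiency follows from Theorem 1. For necessity we produce the data of Proposition 3.2 in two cases.

*Case 1: $\dim Y\ge3$.* Choose distinct unit vectors $\xi_1,\xi_2,\xi_3$, an extreme point $e$ of $\mathbb B_Y$, and a small open ball $U$ about $e$. The functionals $N(y)$, for smooth $y\in U$, span $Y^*$. Otherwise the derivative of the norm in some direction $v\ne0$ would vanish almost everywhere in $U$. Then $\|e+tv\|=1$ for small $|t|$, although $e$ is extreme.

Take three smooth points of $U$ with linearly independent derivatives, and normalize them to get $e_1,e_2,e_3$. Condition i holds, and so does (6) if $U$ is small enough.

*Case 2: $\dim Y\le2$ and the extension property fails.* Then $\dim Y=2$, since pairwise intersecting intervals have a common point. By Proposition 2.1, after a translation, there are points $\xi_a$ and $y_a$ with $\|y_a-y_b\|\le\|\xi_a-\xi_b\|$ for which (1) has no solution with $x_0=0$, $x_a=\xi_a$. No $\xi_a$ is zero, since otherwise $y_0=y_a$ would be a solution. The function

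$$y\mapsto\max_a\frac{\|y_a-y\|}{\|\xi_a\|}$$

attains a minimum $\lambda>1$ at some $y_0$. Put $e_a=(y_a-y_0)/\lambda$. Then $\|e_a-e_b\|\le\lambda^{-1}\|\xi_a-\xi_b\|$.

Call $a$ active if $\|e_a\|=\|\xi_a\|$. For active $a$, let $Q_a$ be the subdifferential of the norm at $e_a$; it is a compact convex set of unit functionals. By minimality, $0$ is a convex combination of some $q_a\in Q_a$, with $a$ active.

No segment joining $Q_a$ to $Q_b$ contains $0$. Otherwise some $q\in Q_a$ would have $-q\in Q_b$, and

$$\|e_a-e_b\|\ge\langle q,e_a-e_b\rangle=\|\xi_a\|+\|\xi_b\|>\lambda^{-1}\|\xi_a-\xi_b\|.$$

Consequently all three indices are active, the $e_a$ are distinct, (6) holds, and $0\in\operatorname{Int}\operatorname{co}\{q_1,q_2,q_3\}$.

As $(q_1,q_2,q_3)$ varies over the connected set $Q_1\times Q_2\times Q_3$, the origin never lies on a side of this triangle, so it stays in the interior. By upper semicontinuity, we may replace the $e_a$ by nearby smooth points of the same norms for which (6) and condition ii hold. □

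**Corollary 1.** *Let $X$ be a Banach space and $m\ge1$. The pair $(X,\mathbb R^m)$ has the selection property exactly in the following cases: $\dim X\le1$; $m=1$; $m=2$ and $X$ is a Hilbert space.*

*Proof.* For $\dim X\ge2$, combine Theorem 2 with Proposition 2.2. For $\dim X\le1$, reduce by compactness to finitely many points $x_0<\dots<x_l$. Choose $f(x_0)\in F(x_0)$, and let $f(x_{i+1})$ be a point of $F(x_{i+1})$ nearest to $f(x_i)$. □

*Remark 3.1.* 1. The pair $(M,\mathbb R^2)$ also has the extension property when $M$ is an Alexandrov space of nonnegative curvature [11], or when its metric has the form $d^\gamma$ with $d$ a metric and $0<\gamma\le\frac12$ [12]. Hence, for such $\gamma$, a $\gamma$-Hölder mapping from any metric space to the compact convex subsets of $\mathbb R^2$ has a selection with the same Hölder constant.

2. Theorem 1 does not prescribe the value of the selection at any point. See [8] for an obstruction to doing so in a Hölder setting.

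The linearized statement applies to the one-sided Lipschitz condition studied by Donchev and Farkhi [4]. No continuity is assumed or asserted.

**Corollary 2.** *Let $M\subset\mathbb R^2$ and $\ell\in\mathbb R$. Suppose that $F:M\rightrightarrows\mathbb R^2$ satisfies*

$$C_F(x'-x,x')-C_F(x'-x,x)\le\ell\|x'-x\|^2\quad\text{for all }x,x'\in M.$$

*Then $F$ has a selection with $\langle f(x')-f(x),x'-x\rangle\le\ell\|x'-x\|^2$ for all $x,x'\in M$.*

*Proof.* By compactness we may assume that $M$ is finite. In view of Corollary 1, Proposition 3.1 applies with $u(x)=x$ and $K(x)=F(x)-\ell x$. □

The counterexamples of Proposition 3.2 have finite domains. The following one is defined on the whole plane. By orthogonal projection, it gives a counterexample defined on all of $X$ for every Hilbert space with $\dim X\ge2$ and every $m\ge3$.

**Example 3.1.** *There is a bounded $\alpha$-Lipschitz mapping $F:\mathbb R^2\rightrightarrows\mathbb R^3$, with $\alpha<\sqrt8$, such that every selection has Lipschitz constant at least $\sqrt8-O(1/R)$ on the disc of radius $R$ about the origin.*

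Triangulate the plane by the lattice of points $a+b\omega$, where $a,b\in\mathbb Z$ and $\omega=e^{2\pi i/3}$. Call such a point a *centre* if $3$ divides $a+b$, and a *node* otherwise. Each triangle has one centre and two nodes. The nodes adjacent to a node $v$ are either $v+\{1,\omega,\omega^2\}$ or $v-\{1,\omega,\omega^2\}$.

According to the class of $(a,b)$ modulo $2$, assign to each node $v$ one of the four vectors

$$y_v\in\{(1,1,1),\ (1,-1,-1),\ (-1,1,-1),\ (-1,-1,1)\}.$$

The three nodes $w$ adjacent to $v$ then carry the other three vectors. The triangle $T_v=\operatorname{co}\{y_w+\frac13y_v:\ w\text{ a node adjacent to }v\}$ is orthogonal to $y_v$. Let $\sigma_v$ be its support function.

Put $F=\{0\}$ at the centres and $F(v)=y_v+\varepsilon T_v$ at the nodes. Extend $F$ to each triangle by Minkowski combination with barycentric weights. On a triangle with nodes $v,w$, the function $C_F(p,\cdot)$ is affine, and the squared norm of its gradient is

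$$\big(C_F(p,w)-C_F(p,v)\big)^2+\tfrac13\big(C_F(p,w)+C_F(p,v)\big)^2=\Phi_0(p)+\varepsilon\Phi_1(p)+\varepsilon^2\Phi_2(p),$$

where the $\Phi_k$ are continuous and independent of $\varepsilon$.

The vectors $y_w-y_v$ and $y_w+y_v$ are orthogonal, with squared lengths $8$ and $4$. Hence $\Phi_0\le8$ on the unit sphere, with equality only at $\pm(y_w-y_v)/\sqrt8$. At both of these points

$$\Phi_1=2\big(\sigma_w(y_w-y_v)-\sigma_v(y_w-y_v)\big)=2\big(\tfrac43-\tfrac83\big)<0.$$

There are finitely many types of triangles. So, for small $\varepsilon>0$, the mapping $F$ is $\alpha$-Lipschitz for some $\alpha<\sqrt8$.

Now let $f$ be a selection that is $L$-Lipschitz on the disc. At every node, summing over the adjacent nodes,

$$\sum_w\langle f(v),y_v-y_w\rangle=4\langle f(v),y_v\rangle=12.$$

Sum this over the $n_R$ nodes in the disc. At most $\frac32n_R$ pairs of adjacent nodes lie in the disc, and each contributes $\langle f(v)-f(w),y_v-y_w\rangle\le\sqrt8L$. The pairs that cross the boundary contribute $O(R)$, since $F$ is bounded. As $n_R$ has order $R^2$, we obtain $12\le\frac32\sqrt8L+O(1/R)$, which is the required bound.

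## 4. APPLICATION

Consider the program

$$(P^*):\ \begin{cases}\min\varphi(x),\\ \text{subject to }\bar z\in G(x),\end{cases}$$

where $G$ is a locally Lipschitz set-valued mapping from a Hilbert space $X$ into $\mathbb R^2$. Let $A:X\to\mathbb R^2$ be a continuous linear mapping, let $\alpha\ge0$, and put $\mu=\min_{\|z^*\|=1}\|A^*z^*\|$. We use the condition

$$\partial C_G(z^*,\cdot)(x)\subset A^*z^*+\alpha\|z^*\|\mathbb B_{X^*}\quad\text{for all }z^*.\tag{8}$$

If $\alpha<\mu$, this is a constraint qualification: it excludes $0\in\partial C_G(z^*,\cdot)(x)$ for $z^*\ne0$. At a point where $G$ is single-valued, condition (8) passes unchanged to a selection.

**Theorem 3.** *Let $G:\mathbb R^n\rightrightarrows\mathbb R^2$ be locally Lipschitz with the Cl-property. Suppose that $G(\bar x)=\{\bar z\}$ and that (8) holds at $\bar x$. Then $G$ has a Lipschitz selection $g$ near $\bar x$ such that*

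$$\partial\langle z^*,g\rangle(\bar x)\subset A^*z^*+\alpha\|z^*\|\mathbb B_{\mathbb R^n}\quad\text{for all }z^*.$$

*The corresponding assertion for mappings $\mathbb R^2\rightrightarrows\mathbb R^3$ is false.*

*Proof.* We may assume that $\bar x=0$, $\bar z=0$ and $A=0$. By the Cl-property and compactness, for each $k\ge1$ there is $r_k>0$ such that

$$\partial C_G(z^*,\cdot)(x)\subset\big(\alpha+\tfrac1k\big)\mathbb B_{\mathbb R^n}\quad\text{for }\|z^*\|=1,\ \|x\|\le r_k.$$

We may also require $r_{k+1}\le e^{-k}r_k$. By the mean value theorem, $G$ is $(\alpha+\frac1k)$-Lipschitz on the ball of radius $r_k$. Corollary 1 gives a selection $g_k$ on this ball with the same constant, and necessarily $g_k(0)=0$.

Put $g(0)=0$ and, for $r_{k+2}\le\|x\|\le r_{k+1}$,

$$g=\theta_kg_k+(1-\theta_k)g_{k+1},\qquad\theta_k(x)=\frac{\ln(\|x\|/r_{k+2})}{\ln(r_{k+1}/r_{k+2})}.$$

This is a continuous selection of $G$. On the $k$th shell,

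$$\|\nabla\theta_k(x)\|\le\frac1{k\|x\|},\qquad\|g_k(x)-g_{k+1}(x)\|\le2(\alpha+1)\|x\|.$$

Hence $g$ is $\big(\alpha+\frac{2\alpha+3}k\big)$-Lipschitz on the ball of radius $r_{k+1}$. Letting $k\to+\infty$ gives the inclusion.

For the last assertion take $F$ from Example 3.1, with Lipschitz constant $\alpha_0$, and fix $\alpha_0<\alpha<L<\sqrt8$. On a sufficiently large disc, every selection of $F$ has Lipschitz constant at least $L$. Let $\chi:\mathbb R^2\to[0,1]$ be a compactly supported $C^1$ function, equal to $1$ on this disc, whose gradient is so small that $H=\chi F$ is $\alpha$-Lipschitz.

Place copies $s_kH((x-x_k)/s_k)$, with $s_k>0$, inside disjoint closed discs that avoid $0$ and converge to $0$. Let $G$ equal these copies on the discs and $\{0\}$ elsewhere. Then $G$ is $\alpha$-Lipschitz, so (8) holds at $0$ with $A=0$.

The mapping $G$ has the Cl-property. Indeed, $\partial C_H(p,\cdot)(x)$ is the convex hull of the gradients on the triangles containing $x$, and these gradients are continuous in $(p,x)$. Moreover, $\partial C_G(p,\cdot)(0)$ is the closed convex hull of all these gradients, over all $x$. It depends continuously on $p$ and contains every $\partial C_G(p,\cdot)(x)$.

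Every Lipschitz selection $g$ of $G$ has constant at least $L$ on each neighborhood of $0$. Its generalized Jacobian at $0$ therefore contains a matrix of norm at least $L$. By the chain rule [1, Theorem 2.6.6], $\partial\langle z^*,g\rangle(0)\not\subset\alpha\mathbb B_{\mathbb R^2}$ for some unit vector $z^*$. □

Suppose that the hypotheses of Theorem 3 hold with $\alpha<\mu$ and that $\bar x$ solves $(P^*)$ locally. Then $\bar x$ also solves locally the program with the two equality constraints $g(x)=\bar z$, and these constraints satisfy Clarke's constraint qualification. The estimate obtained from the Steiner point gives this only for $\alpha<\frac\pi4\mu$.

*Remark 4.1.* Let $X$ be any Hilbert space, and suppose that (8) holds at every $x$ with $\alpha<\mu$. Then feasible points of $(P^*)$ can be chosen as a $(\mu-\alpha)^{-1}$-Lipschitz function of $\bar z$. Indeed, Corollary 1 gives an $\alpha$-Lipschitz selection $f$ of $G-A$. The restriction $A_0$ of $A$ to $A^*(\mathbb R^2)$ is invertible, with $\|A_0^{-1}\|=1/\mu$. The fixed point of the contraction $x\mapsto A_0^{-1}(\bar z-f(x))$ is feasible and depends on $\bar z$ as stated.
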